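\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\LSPD}{\mathrm{LSPD}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1 :}\ }
\newcommand{\done}{\hfill$\Box$\par}

\begin{document}

\title{\bf Exact Bayes Optimality of Localized Spatial Depth with Finitely Many Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dutta and Ghosh proved that the posterior probabilities of elliptic classes follow an additive logistic model in their spatial depths. For other smooth densities, they recovered the Bayes classifier from a localized spatial depth, in the limit as its scale tends to zero. We show that neither ellipticity, nor smoothness, nor a vanishing scale is needed. For arbitrary densities on $\R^d$ and almost every choice of $d$ fixed scales, the posterior probabilities follow exactly a logistic model, additive over the classes, in the spatial depth and its $d$ Gaussian localizations. The number $d$ is the best possible. It decreases under symmetry, down to zero for elliptic classes, and $k+1$ scales suffice for data on a $k$-dimensional manifold. We also prove that additive models with univariate components attain the Bayes risk in the limit when all scales are confined to any fixed interval. These results yield depth based classifiers that are strongly consistent for all class densities, although their scales never shrink.
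\end{abstract}

\section{Introduction}

Consider $J$ classes with distributions $F_1,\ldots,F_J$ on $\R^d$ ($d\ge2$), densities $f_1,\ldots,f_J$ and positive prior probabilities $\pi_1,\ldots,\pi_J$. The {\it Bayes classifier} chooses the class with the largest posterior probability $p(j|x)=\pi_jf_j(x)/\sum_i\pi_if_i(x)$. A depth based classifier first replaces $x$ by a few numbers that measure its centrality in each class. It can attain the Bayes risk only if this step preserves the Bayes decision.

The features studied here come from the {\it spatial depth} \cite{VZ,Ser}. Let $u(t)=t/\|t\|$ for $t\ne0$, and $u(0)=0$. Fix a positive definite matrix $\Sigma_j$ for each class, for instance a scatter matrix or the identity. With $X\sim F_j$ and $t=\Sigma_j^{-1/2}(x-X)$, the spatial depth and its {\it localized} version at scale $h>0$ are
\begin{equation}\label{def}
\begin{split}
\SPD(x,F_j)&=1-\|E\,u(t)\|,\\
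\LSPD_h(x,F_j)&=\min\{h,1\}^{-d}\bigl(E\,K(t/h)-\|E\{K(t/h)u(t)\}\|\bigr).
\end{split}
\end{equation}
The localized version is due to Dutta and Ghosh \cite{DG}; see \cite{DSG} for the published article. Throughout, $K$ is the standard Gaussian density on $\R^d$.

Two optimality results are given in \cite{DG}. Its Theorem 1 states that, for elliptic classes, the posterior probabilities follow an additive logistic model in $\SPD(x,F_1),\ldots,\SPD(x,F_J)$. Its Theorem 2 states that, for densities with bounded first derivatives, $\LSPD_h(x,F_j)$ tends to a multiple of $f_j(x)$ as $h\to0$. The first result is exact but needs a strong assumption. The second is far more general, but it concerns only the limit in which the depth turns into a density.

Two examples from \cite{DG} illustrate the gap between them. In the {\it trimodal example}, the first class is an equal mixture of $N_d(a{\bf 1}_d,0.25I_d)$ for $a=0,2,4$, and the second class is its translate by ${\bf 1}_d=(1,\ldots,1)^T$. Only the limiting result applies here. In the {\it exponential example}, both classes have independent exponential coordinates. These densities are neither elliptic nor continuous, so neither result applies. It is natural to ask whether a finite number of fixed scales can give the Bayes classifier in such problems.

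Other work on depth based classification has the same two alternatives. Bayes optimality of the maximum depth and DD classifiers was obtained for elliptic models \cite{GC,LCL}, and so was the additive model based on Mahalanobis distances in \cite{GGSS}. Consistency for general densities was obtained with shrinking neighborhoods or bandwidths \cite{PVB,PM}. The recent consistency result in \cite{GRP}, for a local depth on the sphere, rests on an assumption under which some level of locality already attains the Bayes risk. We know of no earlier result that gives exact optimality of finitely many fixed scales of a local depth for all densities.

In Section 2, we prove that SPD and $d$ localized depths are enough for all densities, and that $d-1$ are not. Section 3 treats additive models with univariate components, and Section 4 constructs consistent classifiers. Section 5 deals with high-dimensional data of low intrinsic dimension. Some remarks follow in Section 6, and the proofs are collected in the Appendix.

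\section{Bayes optimality of a classifier based on finitely many scales}

For $\hv=(h_1,\ldots,h_m)\in(0,\infty)^m$, define the features of $x$ for the $j$-th class by
\[
\zv_{j,\hv}(x)=\bigl(\SPD(x,F_j),\LSPD_{h_1}(x,F_j),\ldots,\LSPD_{h_m}(x,F_j)\bigr).
\]
Several depths have been used jointly as features before, for example in \cite{CFO}. We study the logistic model
\begin{equation}\label{model}
p(j|x)=\frac{\exp\{\varphi_j(\zv_{j,\hv}(x))\}}{\sum_{i=1}^J\exp\{\varphi_i(\zv_{i,\hv}(x))\}},\qquad 1\le j\le J,
\end{equation}
where the $\varphi_j$ are Borel functions with values in $[-\infty,\infty)$. We say that (\ref{model}) {\it holds} if, for some such functions, it is true almost everywhere with respect to $\mu=\sum_j\pi_jF_j$. For $m=0$, it is the additive model obtained in Theorem 1 of \cite{DG}.

The number of scales needed depends on symmetry. We say that the $j$-th class has a {\it symmetry of codimension $r$} if, for some $\xi\in\R^d$, the distribution of $\Sigma_j^{-1/2}(X-\xi)$ with $X\sim F_j$ is invariant under a closed group of orthogonal matrices that has an orbit of dimension $d-r$. The trivial group shows that $r=d$ is always allowed.

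\begin{theorem}\label{main}
Let $f_1,\ldots,f_J$ be arbitrary densities on $\R^d$, and let $m\ge d$. For Lebesgue almost every $\hv\in(0,\infty)^m$, the following statements are true.

(a) There are Borel functions $\psi_j\ge0$ such that
\begin{equation}\label{dens}
f_j(x)=\psi_j(\zv_{j,\hv}(x))\quad\mbox{for almost every $x$ and all $1\le j\le J$.}
\end{equation}
Hence (\ref{model}) holds with $\varphi_j=\log(\pi_j\psi_j)$, and the rule that maximizes $\varphi_j(\zv_{j,\hv}(x))$ over $j$ attains the Bayes risk.

(b) If the $j$-th class has a symmetry of codimension $r$, then $\psi_j$ can be chosen to depend only on SPD and the first $r$ localized depths. If the class is elliptic with scatter matrix $\Sigma_j$, then $\psi_j$ can be chosen to depend on SPD alone.

(c) If $m\ge2d$ and $f_j$ is continuous, then there is a $\psi_j$ that is continuous on the range of $\zv_{j,\hv}$ and satisfies (\ref{dens}) at every $x$.
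\end{theorem}

The elliptic case of part (b) is Theorem 1 of \cite{DG}. Part (a) needs no assumption on shape, smoothness or moments, and it covers the exponential example. In the trimodal example, take $\Sigma_j$ to be the covariance matrix or the identity. Both classes are then invariant under the orthogonal maps that fix ${\bf 1}_d$, so two scales suffice in every dimension.

The exceptional set of scales may depend on the class distributions. It is avoided with probability one if the scales are drawn independently from any density, such as the truncated Cauchy density used in \cite{DG}. In particular, all the scales may be large.

The proof has three steps. First, we use analytic continuation in $h$ to show that, outside a null set, two points with different densities have equal localized depth only at isolated scales. Second, these scales are shown to be piecewise H\"older functions of the points, with every exponent below one, even when the density is only integrable. Third, an SPD contour has dimension at most $d-1$. So the $d$-tuples of scales that confuse $x$ with a point of different density on its contour form a null set.

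This kind of dimension count is known from identification theory. Sontag \cite{Son} proved that $2r+1$ generic experiments are as informative as all experiments for an analytic response with $r$ parameters; see \cite{APSS} for recent developments and for the pointwise count $r+1$. Those results do not apply directly, since LSPD need not be analytic in $x$ or in $h$. Our passage from a fixed $x$ to almost every $x$ follows the use of Fubini's theorem by Bara\'nski, Gutman and \'Spiewak \cite{BGS}.

The next theorem shows that the number of scales in part (a) cannot be reduced.

\begin{theorem}\label{sharp}
Let $J=2$, $\pi_1=\pi_2=1/2$ and $\Sigma_1=\Sigma_2=I_d$. Let $\hv$ have any absolutely continuous distribution on $(0,\infty)^m$, and let $\epsilon>0$.

(a) If $m=d-1$, there are positive $C^\infty$ densities $f_1,f_2$ for which, with probability greater than $1-\epsilon$, model (\ref{model}) does not hold.

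(b) If $m=d-2$, there are positive $C^\infty$ densities $f_1,f_2$ for which, with probability greater than $1-\epsilon$, every Borel classifier based on $(\zv_{1,\hv}(x),\zv_{2,\hv}(x))$ has misclassification probability strictly above the Bayes risk.
\end{theorem}

\section{Extraction of small scale features by additive models}

Each function $\varphi_j$ in (\ref{model}) has $m+1$ arguments, whereas the components of the additive model in \cite{DG} are univariate. Univariate components can be retained if the number of scales is allowed to grow. The scales still need not approach zero.

\begin{theorem}\label{gam}
Let $f_1,\ldots,f_J$ be arbitrary densities on $\R^d$, and let $H\subset(0,\infty)$ have an accumulation point in $(0,\infty)$. There are finite sets $H_N\subset H$ and univariate polynomials $P_{N,j,h}$ such that the functions
\[
\Phi_{N,j}(x)=\sum_{h\in H_N}P_{N,j,h}\bigl(\LSPD_h(x,F_j)\bigr)
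\]
satisfy, for $\mu$-almost every $x$ and all $1\le j\le J$,
\[
\frac{\exp\{\Phi_{N,j}(x)\}}{\sum_{i=1}^J\exp\{\Phi_{N,i}(x)\}}\longrightarrow p(j|x)\quad\mbox{as }N\to\infty .
\]
Consequently, the misclassification probabilities of the corresponding classifiers converge to the Bayes risk.
\end{theorem}

For instance, $H$ can be the interval $[100,101]$, however fine the structure of the densities is. The proof extrapolates powers of LSPD from $H$ to small scales by Mittag-Leffler's classical method of summation (see \cite{Har}). The extrapolation is linear, and its coefficients do not depend on $x$, so it preserves additivity.

\section{Multiscale classification with fixed scales}

Let $(X_i,Y_i)$, $i\ge1$, be independent, with $P(Y_i=j)=\pi_j$ and $X_i\sim F_j$ given $Y_i=j$. The first $n$ pairs form the training sample. From the first $\lfloor n/2\rfloor$ of them, compute positive definite matrices $\widehat\Sigma_j$ and the empirical distributions of the classes. Substitute these in (\ref{def}), and divide each $\LSPD_h$ by $c_h=K(0)\min\{h,1\}^{-d}$, so that all the empirical depths lie in $[0,1]$. The depths for a class not yet observed are set to zero. We consider two ways of forming basis functions.

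(D1) Fix a vector $\hv$ for which (\ref{model}) holds, and list all monomials in the $m+1$ depths. By Theorem \ref{main}, almost every $\hv\in(0,\infty)^d$ can be used.

(D2) Fix any sequence of distinct scales in a compact subinterval of $(0,\infty)$, and list all non-negative integer powers of the individual localized depths.

In either case, the order of the list is fixed in advance. Let $\hat g_{jl}(x)$ be its $l$-th member, evaluated at the empirical depths of $x$ for the $j$-th class. Define
\[
\hat p_\theta(j|x)\propto\exp\Bigl\{\sum_{l=1}^N\theta_{jl}\hat g_{jl}(x)\Bigr\},\qquad \theta\in[-N,N]^{JN}.
\]
Let $\hat\theta$ be a measurable minimizer of $\sum_{\lfloor n/2\rfloor<i\le n}\sum_j\{I(Y_i=j)-\hat p_\theta(j|X_i)\}^2$. The classifier assigns $x$ to a class that maximizes $\hat p_{\hat\theta}(j|x)$.

\begin{theorem}\label{cons}
Let $f_1,\ldots,f_J$ be arbitrary densities. Suppose that $\widehat\Sigma_j\to\Sigma_j$ almost surely for each $j$, and that $N=N_n$ satisfies $N\to\infty$ and $N\log N/n\to0$. Under either (D1) or (D2),
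\[
\sum_{j=1}^J\int\{\hat p_{\hat\theta}(j|x)-p(j|x)\}^2\,d\mu(x)\stackrel{a.s.}{\longrightarrow}0,
\]
and the conditional misclassification probability converges almost surely to the Bayes risk.
\end{theorem}

Given Theorems \ref{main} and \ref{gam}, this follows from the usual argument for empirical risk minimization (see \cite{DGL}). Consistency at a fixed bandwidth is known for support vector machines \cite{Ste}, which fit a coefficient for the kernel centered at each training observation. Under (D1) with $m=d$, our classifier sees $x$ only through $J(d+1)$ depth values, whatever the sample size.

\section{Classification of high-dimensional data}

Several of the high-dimensional data sets analyzed in \cite{DG} were found to have low intrinsic dimension. In the following model for such data, the number of scales is governed by the intrinsic dimension alone. We write ${\cal H}^k$ for the $k$-dimensional Hausdorff (surface) measure, where $1\le k<d$.

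(C) There is a countable union $M$ of embedded $k$-dimensional $C^1$ submanifolds of $\R^d$ such that every $F_j$ has a density with respect to ${\cal H}^k$ on $M$. Further, $\Sigma_1=\cdots=\Sigma_J$.

\begin{theorem}\label{mani}
Suppose that (C) holds and $m\ge k+1$. Then (\ref{model}) holds for almost every $\hv\in(0,\infty)^m$. The conclusions of Theorems \ref{gam} and \ref{cons} also remain valid.
\end{theorem}

The classes may lie on different submanifolds, and these may intersect. The classifiers do not use $M$. Design (D1) needs only an upper bound on $k$, and (D2) needs no knowledge of $k$.

\section{Concluding remarks}

The exact logistic representation of \cite{DG} extends from elliptic classes to all densities when $d$ localized depths are added to SPD, and this number is sharp. Symmetry and low intrinsic dimension both reduce it.

Our results concern the Gaussian kernel and the joint use of several scales. They make no claim about the weighted average of single scale classifiers proposed in \cite{DG}. We give no rates of convergence and no numerical comparisons. Extrapolation from large scales can be badly conditioned, so the choice of scales may still matter greatly in finite samples. Finally, for classifiers that are not of the form (\ref{model}), Theorems \ref{main} and \ref{sharp} leave open whether $d-1$ or $d$ scales are needed.

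\section*{Appendix : Proofs and Mathematical Details}

When a single class is considered, we replace $x$ by $\Sigma_j^{-1/2}x$ and drop the index $j$. This multiplies a Lebesgue density by a constant. For a finite measure $F$ and $s\ge0$, put
\[
A(x,s)=\int e^{-s\|x-y\|^2}dF(y),\qquad V(x,s)=\int e^{-s\|x-y\|^2}u(x-y)\,dF(y),
\]
\[
D(x,s)=A(x,s)-\|V(x,s)\|,\qquad W_\sv(x)=\bigl(D(x,0),D(x,s_1),\ldots,D(x,s_m)\bigr).
\]
Except in the proof of Theorem \ref{sharp}, $F$ is a probability measure and $X\sim F$. Then $\SPD(x,F)=D(x,0)$ and $\LSPD_h(x,F)=c_hD(x,1/(2h^2))$. The map $h\mapsto1/(2h^2)$ preserves null sets and accumulation points in $(0,\infty)$, so we work with $\sv$ and $W_\sv$ in place of $\hv$ and $\zv_{j,\hv}$.

We write $B(x,\delta)$ for an open ball and $\dim$ for Hausdorff dimension. The dimension of a countable union is the supremum of the dimensions, and an $\alpha$-H\"older map multiplies dimension by at most $1/\alpha$.

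Take $k=d$ for Lebesgue densities, and take $k$ as in (C) otherwise. Call $x$ {\it regular} if $\sup_{\delta>0}F(B(x,\delta))/\delta<\infty$ and there is a finite number $f^\circ(x)$ such that
\begin{equation}\label{reg}
(s/\pi)^{k/2}A(x,s)\to f^\circ(x)\quad\mbox{and}\quad s^{k/2}V(x,s)\to0\quad\mbox{as }s\to\infty.
\end{equation}

\head{Lemma 1} If $F$ has a Lebesgue density $f$, then every Lebesgue point $x$ of $f$ is regular, and $f^\circ(x)=f(x)$. If $F$ has a density $f$ with respect to ${\cal H}^k$ on a set $M$ as in (C), the same is true for ${\cal H}^k$-almost every $x\in M$.

\head{Proof of Lemma 1} Let $F_{x,\delta}(S)=\delta^{-k}F(x+\delta S)$. At the points in question, $F_{x,\delta}$ converges vaguely, as $\delta\to0$, to $f(x)$ times the Lebesgue measure on a $k$-dimensional linear subspace. In the first case, this follows from the definition of a Lebesgue point. In the second case, let $M_1$ be one of the submanifolds. For the restriction of $F$ to $M_1$, the claim follows from Lebesgue's differentiation theorem in $C^1$ charts, and the subspace is the tangent space. The rest of $F$ is negligible by the following density theorem: if a finite Borel measure $\nu$ vanishes on a Borel set $M_1$, then $\delta^{-k}\nu(B(x,\delta))\to0$ for ${\cal H}^k$-almost every $x\in M_1$ (see Theorem 2.56 and its consequences in \cite{AFP}).

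Vague convergence and $F(\R^d)=1$ give a constant $C=C(x)$ such that $F(B(x,\delta))\le\min\{1,C\delta^k\}\le C^{1/k}\delta$ for all $\delta>0$. In particular, $F_{x,\delta}(B(0,a))\le Ca^k$ for all $a,\delta>0$. With $\delta=s^{-1/2}$, we have
\[
s^{k/2}A(x,s)=\int e^{-\|t\|^2}dF_{x,\delta}(t),\qquad s^{k/2}V(x,s)=-\int e^{-\|t\|^2}u(t)\,dF_{x,\delta}(t).
\]
The bound $Ca^k$ makes the contributions near $0$ and near infinity uniformly small. So the integrals converge to $\pi^{k/2}f(x)$ and, by symmetry, to $0$. \done

\head{Lemma 2} Let $m\ge1$, and let $T$ be a set of pairs $(x,y)$ of regular points with $f^\circ(x)\ne f^\circ(y)$. If $\dim T<m$, then the set
\[
Z=\{\sv\in(0,\infty)^m:\mbox{ some }(x,y)\in T\mbox{ has }D(x,s_i)=D(y,s_i)\mbox{ for all }i\le m\}
\]
has Lebesgue measure zero.

\head{Proof of Lemma 2} (i) For $w=(x,y)\in T$, put $Q_x(s)=\|V(x,s)\|^2$ and
\[
P(w,s)=\bigl[\{A(x,s)-A(y,s)\}^2-Q_x(s)-Q_y(s)\bigr]^2-4Q_x(s)Q_y(s).
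\]
Squaring twice shows that $D(x,s)=D(y,s)$ implies $P(w,s)=0$. The function $A(x,\cdot)$ and the coordinates of $V(x,\cdot)$ are Laplace transforms, so $P(w,\cdot)$ is real-analytic on $(0,\infty)$. By (\ref{reg}),
\[
(s/\pi)^{2k}P(w,s)\to\{f^\circ(x)-f^\circ(y)\}^4\ne0\quad\mbox{as }s\to\infty.
\]
Hence every zero of $P(w,\cdot)$ has finite order.

(ii) Fix $\alpha$ with $(\dim T)/m<\alpha<1$. Let $E_N$ be the set of $x$ such that $F(B(x,\delta))\le N\delta$ for all $\delta>0$. For $x\in E_N$,
\[
E\|x-X\|^{-\alpha}\le1+\int_1^\infty Nt^{-1/\alpha}dt=1+\frac{N\alpha}{1-\alpha}.
\]
For $a\ne0$, we have $\|u(a)-u(b)\|\le2\min\{1,\|a-b\|/\|a\|\}\le2\|a-b\|^\alpha\|a\|^{-\alpha}$. Therefore $E\|u(x-X)-u(x'-X)\|\le C_N\|x-x'\|^\alpha$ for $x,x'\in E_N$.

Now fix an integer $l\ge0$ and a compact interval $I\subset(0,\infty)$. The function $t\mapsto\|t\|^{2l}e^{-s\|t\|^2}$ is bounded and Lipschitz, uniformly in $s\in I$. It follows that $\partial_s^lA(\cdot,s)$ and $\partial_s^lV(\cdot,s)$ are bounded and $\alpha$-H\"older on $E_N$, uniformly in $s\in I$. By the product rule, the same is true of $\partial_s^lP(\cdot,s)$ on $T\cap E_N^2$.

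(iii) Fix $N$, integers $l_1,\ldots,l_m\ge0$ and compact intervals $I_1,\ldots,I_m\subset(0,\infty)$ with rational endpoints. Let $T'$ consist of those $w\in T\cap E_N^2$ such that, for every $i$, we have $|\partial_s^{l_i+1}P(w,\cdot)|\ge1/N$ on $I_i$, and $\partial_s^{l_i}P(w,\cdot)$ has a zero $\sigma_i(w)$ in $I_i$. This zero is unique. For $w,w'\in T'$, the mean value theorem and (ii) give
\begin{align*}
|\sigma_i(w)-\sigma_i(w')|&\le N\,|\partial_s^{l_i}P(w,\sigma_i(w'))|\\
&=N\,|\partial_s^{l_i}P(w,\sigma_i(w'))-\partial_s^{l_i}P(w',\sigma_i(w'))|\le C\|w-w'\|^\alpha .
\end{align*}
So the image of $T'$ under $(\sigma_1,\ldots,\sigma_m)$ has dimension at most $(\dim T)/\alpha<m$, and it is a null set. There are countably many such images, and they cover $Z$. Indeed, given $\sv\in Z$ and a corresponding $w$, take $l_i+1$ to be the order of the zero of $P(w,\cdot)$ at $s_i$, take $I_i$ to be a small interval around $s_i$, and take $N$ large. \done

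\medskip
The next lemma is a quantitative form of the well known injectivity of the spatial rank function (see \cite{Kol}).

\head{Lemma 3} Let $F$ have a Lebesgue density, and put $R(x)=V(x,0)$. For every $L>0$, there is $\kappa>0$ such that $\|R(x)-R(y)\|\ge\kappa\|x-y\|$ whenever $\|x\|,\|y\|\le L$. Consequently, taking inverse images under $R$, or under $(x,y)\mapsto(R(x),R(y))$, does not increase dimension.

\head{Proof of Lemma 3} Let $\ell$ be the line through $x\ne y$. Put $a=x-X$ and $b=y-X$, and let $\vartheta$ be the angle between them. Since $\|a\|\|b\|\sin\vartheta=\|x-y\|\,{\rm dist}(X,\ell)$ and $1-\cos\vartheta\ge\frac12\sin^2\vartheta$, we get
\[
\langle u(a)-u(b),x-y\rangle=(\|a\|+\|b\|)(1-\cos\vartheta)\ge\|x-y\|^2\,\frac{{\rm dist}(X,\ell)^2}{(\|X\|+L)^3}.
\]
The expectation of the last fraction is positive because $F(\ell)=0$. By bounded convergence, it is continuous on the compact set of lines that meet the closed ball of radius $L$. Let $\kappa$ be its minimum, take expectations, and use the Cauchy--Schwarz inequality. \done

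\head{Lemma 4} Let $F$ be non-atomic, let $\lambda$ be a Borel probability measure, and let $E$ be a Borel set of regular points with $\lambda(E)=1$. Suppose that, for each $x\in E$, the set
\[
Z_x=\{\sv:\ W_\sv(y)=W_\sv(x)\mbox{ for some }y\in E\mbox{ with }f^\circ(y)\ne f^\circ(x)\}
\]
is null. Then, for almost every $\sv$, there is a Borel function $\psi\ge0$ such that $f^\circ=\psi\circ W_\sv$ holds $\lambda$-almost everywhere.

\head{Proof of Lemma 4} By Lusin's theorem, there are increasing compact sets $K_n\subset E$, whose union $K_\infty$ has full measure, such that $f^\circ$ is continuous on each $K_n$. Since $F$ is non-atomic, $W_\sv(x)$ is continuous in $(x,\sv)$. So the set of $(x,y,\sv)$ with $x,y\in K_\infty$, $f^\circ(x)\ne f^\circ(y)$ and $W_\sv(x)=W_\sv(y)$ is $\sigma$-compact. Its projection on the coordinates $(x,\sv)$ is therefore Borel, and its section at $x$ is contained in $Z_x$. By Fubini's theorem, its section at almost every $\sv$ is $\lambda$-null.

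For such an $\sv$, choose increasing compact sets $K_n'\subset K_n$ that avoid this section and have a union of full measure. On this union, $f^\circ$ is a function $\psi$ of $W_\sv$. By compactness, $\psi$ is continuous on each compact set $W_\sv(K'_n)$. Setting $\psi=0$ outside these sets gives a Borel function. \done

\head{Proof of Theorem \ref{main} (a) and (b)} It suffices to treat one class with a symmetry of codimension $r$, using $r$ scales. Part (a) is the case $r=d$. Translate the center of symmetry to $0$, and let $G$ be the group. For $g\in G$, we have $A(gx,s)=A(x,s)$ and $V(gx,s)=gV(x,s)$. Hence $D$, $f^\circ$ and the set of regular points are invariant under $G$.

Let the orbit of $v_0$ have dimension $d-r$, and let ${\cal L}$ be the $r$-dimensional subspace orthogonal to its tangent space at $v_0$. Every orbit meets ${\cal L}$. Indeed, if $v$ maximizes $\langle\cdot,v_0\rangle$ over an orbit, then $0=\langle\Omega v,v_0\rangle=-\langle v,\Omega v_0\rangle$ for every $\Omega$ in the Lie algebra of $G$, so $v\in{\cal L}$.

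Fix a regular point $x$, and put
\[
C_x=\{y\mbox{ regular}:\ R(y)\in{\cal L},\ \|R(y)\|=\|R(x)\|,\ f^\circ(y)\ne f^\circ(x)\}.
\]
The set $R(C_x)$ lies in a sphere of ${\cal L}$, so $\dim C_x\le r-1$ by Lemma 3. Suppose that $y$ is regular, $f^\circ(y)\ne f^\circ(x)$ and $W_\sv(y)=W_\sv(x)$. Equality of the first coordinates gives $\|R(y)\|=\|R(x)\|$. Choose $g\in G$ with $gR(y)\in{\cal L}$. Then $gy\in C_x$ and $W_\sv(gy)=W_\sv(x)$. By Lemma 2 with $T=\{x\}\times C_x$, the vectors $\sv\in(0,\infty)^r$ for which such a $y$ exists form a null set. Lemmas 1 and 4, with $\lambda$ equivalent to the Lebesgue measure, now give (\ref{dens}). Bayes' formula gives (\ref{model}).

For an elliptic class, $G$ is the whole orthogonal group. If $\|R(y)\|=\|R(x)\|$, then $R(y)=gR(x)=R(gx)$ for some $g$, and $y=gx$ by Lemma 3. Thus SPD is a continuous one-to-one function of $\|x\|$, and the density is a Borel function of SPD, as in \cite{DG}. \done

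\head{Proof of Theorem \ref{main} (c)} If $f$ is continuous, every point is regular and $f^\circ=f$. The cone $\{(v,v'):\|v\|=\|v'\|\}$ has dimension $2d-1$. By Lemma 3, the set
\[
T=\{(x,y):\|R(x)\|=\|R(y)\|,\ f(x)\ne f(y)\}
\]
has dimension less than $2d$. By Lemma 2, for almost every $\sv$, the equality $W_\sv(x)=W_\sv(y)$ always implies $f(x)=f(y)$. So $f=\psi\circ W_\sv$ everywhere, where $\psi$ is taken to be zero outside the $\sigma$-compact range of $W_\sv$.

Suppose that $W_\sv(x_n)\to W_\sv(x)$. Since SPD is positive everywhere and tends to zero at infinity, $(x_n)$ is bounded. Each of its limit points $x'$ satisfies $W_\sv(x')=W_\sv(x)$, and hence $f(x')=f(x)$. Thus $f(x_n)\to f(x)$, which proves the continuity of $\psi$ on the range. \done

\head{Proof of Theorem \ref{sharp}} We display the measure in the notation, and note that $D(x,s;aF)=aD(x,s;F)$ for $a>0$. We use the inverse function theorem in the following form.

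$(*)$ Let $\Psi$ be a $C^1$ map on $B(x,\delta)$, and suppose that $\|B_0^{-1}\Psi'-I_d\|\le1/3$ there for an invertible matrix $B_0$. Then $\|B_0^{-1}\{\Psi(y)-\Psi(y')\}\|\ge\frac23\|y-y'\|$ on this ball, and $\Psi$ is a diffeomorphism onto an open set containing $\Psi(x)+B_0B(0,2\delta/3)$.

(i) {\it A symmetric measure with non-degenerate features.} Let $e_1,\ldots,e_d$ be the standard basis, let $\Pi=e_1^\perp$, and let $\rho$ be the reflection in $\Pi$. Choose affinely independent points $y_1,\ldots,y_d\in\Pi$ with distinct non-zero norms. The vectors $v_l=e_1-y_l$ form a basis of $\R^d$. Let $\nu_\tau$ have mass $1$ at the origin and mass $\tau\ge0$ at each $y_l$. If $\langle x,e_1\rangle>0$, then $\langle V(x,s;\nu_\tau),e_1\rangle>0$, so $D(x,s;\nu_\tau)$ is analytic in $(x,s,\tau)$. Moreover, $D(x,s;\nu_0)=0$ and
\[
\partial_\tau D(x,s;\nu_\tau)\big|_{\tau=0}=\sum_{l=1}^de^{-s\|x-y_l\|^2}\{1-\langle u(x-y_l),u(x)\rangle\}.
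\]
The gradient of $\langle u(x-y_l),u(x)\rangle$ at $x=e_1$ is $\|y_l\|^2\|v_l\|^{-3}v_l$. Therefore
\[
\nabla_xD(e_1,s;\nu_\tau)=-\tau\sum_{l=1}^da_l(s)v_l+O(\tau^2),\quad
a_l(s)=e^{-s\|v_l\|^2}\Bigl\{2s\Bigl(1-\frac1{\|v_l\|}\Bigr)+\frac{\|y_l\|^2}{\|v_l\|^3}\Bigr\}.
\]
The functions $a_l$ have distinct exponential rates, so they are linearly independent. Thus the vectors $a(s)=(a_1(s),\ldots,a_d(s))$, $s>0$, span $\R^d$. Since $a(0)\ne0$, there are $s_1^*,\ldots,s_{d-1}^*>0$ such that $a(0),a(s^*_1),\ldots,a(s^*_{d-1})$ form a basis. Fix $\tau>0$ so small that the gradients $\nabla_xD(e_1,s;\nu_\tau)$ at these $d$ values of $s$ are linearly independent, and write $\nu=\nu_\tau$.

For part (a), put $\Psi_\sv(x;F)=W_\sv(x;F)$. For part (b), choose $c\in\{y_1,\ldots,y_d\}$ such that $e_1-c$ is outside the span of the first $d-1$ of these gradients, and put $\Psi_\sv(x;F)=(W_\sv(x;F),\|x-c\|)$. In both cases, $\Psi_\sv(\cdot;\nu)$ takes values in $\R^d$ and is invariant under $\rho$. The determinant of its derivative $B_\sv$ at $e_1$ is analytic in $\sv$ and not identically zero, so it is non-zero almost everywhere. Choose a compact set $S$ of values of $\sv$, with probability greater than $1-\epsilon$, on which it does not vanish. (If $m=0$, then $S$ is a single point.) Choose $\delta<1/4$ such that
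\[
\|B_\sv^{-1}\Psi_\sv'(\cdot;\nu)-I_d\|\le1/4\quad\mbox{on }U=B(e_1,\delta)\mbox{ for all }\sv\in S,
\]
and put $U'=B(e_1,\delta/2)$.

(ii) {\it Points with equal features.} Let $b$ be a positive $C^\infty$ function such that $b$ and $\nabla b$ are integrable. Its values on $U\cup\rho U$ will be specified below. For $0<\eta<1/4$, let $\chi_\eta$ be a $C^\infty$ density supported in $B(0,\eta)$. Let $\nu^\eta$ be the measure with density $\nu*\chi_\eta+\eta b$, let $Z_\eta\ge1$ be its total mass, and put $F_1=\nu^\eta/Z_\eta$. Then $f_1$ is positive and smooth, and $f_1=\eta b/Z_\eta$ on $U\cup\rho U$.

As $\eta\to0$, we have $\Psi_\sv(\cdot;\nu^\eta)\to\Psi_\sv(\cdot;\nu)$ in $C^1(U\cup\rho U)$, uniformly in $\sv\in S$. To see this, note that the support of $\nu*\chi_\eta$ stays away from $U\cup\rho U$, that $\eta b$ contributes $O(\eta)$ to $A$, $V$ and their gradients, and that the limit of $V$ is bounded away from zero.

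For small $\eta$, we can therefore apply $(*)$ to both $\Psi_\sv(\cdot;\nu^\eta)$ and $\Psi_\sv(\rho\,\cdot;\nu^\eta)$, on $U$ and on each ball $B(x,\delta/2)$ with $x\in U'$. These two maps have the same limit, so the image of $U$ under the second contains the image of $U'$ under the first. For each $\sv\in S$, this gives a diffeomorphism $\iota$ of $U'$ onto an open subset of $\rho U$ such that
\begin{equation}\label{coll}
\Psi_\sv(\iota(x);\nu^\eta)=\Psi_\sv(x;\nu^\eta)\quad\mbox{for all }x\in U'.
\end{equation}
By the inequality in $(*)$ and the chain rule, $\iota\to\rho$ in $C^1(U')$ as $\eta\to0$, uniformly in $\sv\in S$.

(iii) {\it Proof of part (b).} Take $b=1$ on $U$ and $b=3$ on $\rho U$. For small $\eta$, there is a positive smooth density $f_2$, spherical about $c$, that equals $2\eta/Z_\eta$ wherever $\|x-c\|$ is within $\delta$ of $\|e_1-c\|$. This shell contains $U\cup\rho U$, so $f_1<f_2$ on $U$ and $f_1>f_2$ on $\rho U$. All depths for $F_2$ are functions of $\|x-c\|$. By (\ref{coll}), any classifier based on the features gives the same label to $x$ and $\iota(x)$. For each $x\in U'$, it thus differs from the unique Bayes decision at one of these two points. Since $\iota$ is a diffeomorphism, this happens on a set of positive measure, and the excess risk is positive.

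(iv) {\it Proof of part (a).} Let $F_2=N_d(c,I_d)$, now with $c=e_1+e_2$. The gradients of $\|x-c\|$ and $\|\rho x-c\|$ at $e_1$ are proportional to $e_2$ and $2e_1-e_2$. Hence there is a linear map $\Lambda$ into $\R^{d-2}$ such that
\[
\Xi(x)=(\|x-c\|,\|\rho x-c\|,\Lambda x)
\]
has an invertible derivative $B_0$ at $e_1$. We may assume that $\delta$ in (i) was chosen so that $\|B_0^{-1}\Xi'-I_d\|\le1/4$ on $U$.

Choose an open cube $C\subset\Xi(e_1)+B_0B(0,\delta/4)$ centered at $\Xi(e_1)$, and let $C_a$ be its concentric copy scaled by $a$. Choose $\delta'<\delta/4$ with $\Xi(B(e_1,2\delta'))\subset C_{1/4}$. Take $b>1$ on $\rho B(e_1,\delta')$, and $b=1$ on the rest of $U\cup\rho U$.

The maps $\Xi_\eta(x)=(\|x-c\|,\|\iota(x)-c\|,\Lambda x)$ converge to $\Xi$ in $C^1(U')$, uniformly in $\sv\in S$. By $(*)$, for small $\eta$ they are diffeomorphisms whose images contain $C$. Since $\iota\to\rho$, we can fix $\eta$ so small that, for every $\sv\in S$, the continuous function
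\[
\beta=\log b\circ\iota\circ\Xi_\eta^{-1}\quad\mbox{on }C
\]
vanishes outside $C_{1/2}$ and is positive at $\Xi_\eta(e_1)$.

Suppose that (\ref{model}) holds for some $\sv\in S$. Both posterior probabilities are positive, and $f_2$ and its depths are functions of $\|x-c\|$. Hence
\[
\log f_1(x)=\phi(W_\sv(x;F_1))+\gamma(\|x-c\|)\quad\mbox{almost everywhere}
\]
for some real functions $\phi$ and $\gamma$. Subtract this identity at $x$ from the one at $\iota(x)$, and use (\ref{coll}). We get $\beta(t)=\gamma(t_2)-\gamma(t_1)$ for almost every $t=(t_1,t_2,t'')\in C$. It follows that
\[
\beta(t_1,t_2,t'')-\beta(t_1',t_2,t'')-\beta(t_1,t_2',t'')+\beta(t_1',t_2',t'')=0
\]
almost everywhere, and then everywhere by continuity. Choose $t'_1$ and $t_2'$ outside the corresponding sides of $C_{1/2}$. The last three terms vanish, so $\beta\equiv0$. This is a contradiction. \done

\head{Proof of Theorem \ref{gam}} Fix a class. Among the values $1/(2h^2)$ with $h\in H$, choose a strictly monotone sequence $s_n\to s_*\in(0,\infty)$. Let ${\cal A}_0$ be the linear span of the functions $D(\cdot,s_n)^p$, for integers $n\ge1$ and $p\ge0$. Let ${\cal A}$ be its closure under convergence in $\mu$-measure. Then ${\cal A}$ is a linear space that is closed under almost everywhere limits. Fix $p\ge1$. We shall show that $f^p\in{\cal A}$.

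For each $x$, the function $Q_x(s)=\|V(x,s)\|^2$ is non-negative and analytic on $(0,\infty)$. Either it vanishes identically, or its zeros are isolated and of even order. In both cases, it has a real-analytic square root $q_x$ on $(0,\infty)$, which may change sign. Since $s_n$ approaches $s_*$ from one side, we can choose this root so that $q_x(s_n)=\|V(x,s_n)\|$ for all large $n$. Put $\widetilde D_x(s)=A(x,s)-q_x(s)$. This function is analytic, and it equals $D(x,s_n)$ at $s=s_n$ for all large $n$.

Let $b_l(x)$ be the $l$-th Taylor coefficient of $\widetilde D_x^{\,p}$ at $s_*$. By the mean value theorem for divided differences, $b_l(x)$ is the limit, as $n\to\infty$, of the divided difference of $D(x,\cdot)^p$ at $s_n,\ldots,s_{n+l}$. As functions of $x$, these divided differences belong to ${\cal A}_0$. So $b_l\in{\cal A}$.

By Runge's theorem, there are polynomials $\omega_N(w)=\sum_lc_{Nl}w^l$ that converge to $1/(1-w)$ locally uniformly on $\mathbb{C}\setminus[1,\infty)$. By symmetry under conjugation, their coefficients can be taken to be real. Fix $s>s_*$, and put $z=s-s_*$. For each $x$, the function $\zeta\mapsto\widetilde D_x(s_*+\zeta)^p$ is holomorphic in a neighborhood of the segment $[0,z]$. Integrate around a thin rectangle in this neighborhood that encloses the segment. On this contour $z/\zeta\notin[1,\infty)$, so Cauchy's formula gives
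\[
\sum_lc_{Nl}z^lb_l(x)=\frac1{2\pi i}\oint\widetilde D_x(s_*+\zeta)^p\,\omega_N(z/\zeta)\frac{d\zeta}{\zeta}\longrightarrow\widetilde D_x(s)^p .
\]
The contour depends on $x$, but the coefficients $c_{Nl}z^l$ do not. Hence $x\mapsto\widetilde D_x(s)^p$ belongs to ${\cal A}$. Since $|q_x(s)|=\|V(x,s)\|$, Lemma 1 shows that $(s/\pi)^{k/2}\widetilde D_x(s)\to f(x)$ for $\mu$-almost every $x$, whatever the sign of $q_x$. Therefore $f^p\in{\cal A}$.

Now restore the index $j$. Every polynomial in $f_j$ belongs to ${\cal A}$, and by Weierstrass' theorem so does $\log(\pi_jf_j+1/N)$. Choose $\Phi_{N,j}\in{\cal A}_0$ within $1/N$ of this function outside a set of $\mu$-measure $2^{-N}$. By the Borel--Cantelli lemma, $\exp\{\Phi_{N,j}\}\to\pi_jf_j$ almost everywhere with respect to $\mu$. This gives the convergence of the posterior probabilities. Finally, a rule that maximizes $\tilde p(j|x)$ has excess risk at most
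\begin{equation}\label{plug}
\sum_{j=1}^J\int|\tilde p(j|x)-p(j|x)|\,d\mu(x),
\end{equation}
so the last assertion follows by bounded convergence. \done

\head{Proof of Theorem \ref{cons}} Let $\widehat L_n(\theta)$ be the average squared error over the second half of the sample, and let $L_n(\theta)$ be its conditional expectation given the first half. Then
\[
L_n(\theta)=L_*+\sum_j\int\{\hat p_\theta(j|x)-p(j|x)\}^2d\mu(x),
\]
where $L_*$ is the expected squared error of the true posterior probabilities.

The loss lies in $[0,2]$. If each exponent in $\hat p_\theta$ changes by at most $\epsilon$, then the vector of probabilities changes by at most $2\epsilon$ in the $\ell_1$ norm, and the loss changes by at most $4\epsilon$. Using a grid of mesh $\epsilon/N$ in $[-N,N]^{JN}$ and Hoeffding's inequality, conditionally on the first half, we get
\[
P\Bigl(\sup_\theta|\widehat L_n(\theta)-L_n(\theta)|>9\epsilon\Bigr)\le2(1+2N^2/\epsilon)^{JN}e^{-n\epsilon^2/4}.
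\]
This is summable because $N\log N=o(n)$. Hence $L_n(\hat\theta)-\min_\theta L_n(\theta)\to0$ almost surely.

Let $p_\theta$ be defined like $\hat p_\theta$, but with the population depths. Given $\epsilon>0$, there is a $\theta^*$ with finitely many non-zero entries such that $\sum_j\int\{p_{\theta^*}(j|x)-p(j|x)\}^2d\mu<\epsilon$. Under (D2), this follows from Theorem \ref{gam}. Under (D1), first replace $\varphi_j$ by $\log(e^{\varphi_j}+\delta)$ for a small $\delta>0$. By the theorems of Lusin and Weierstrass, this function is a limit of polynomials in measure, with respect to the distribution of the bounded vector $\zv_{j,\hv}(X_1)$.

It remains to pass to the empirical depths. Almost surely,
\[
\sup_{t\ne0}\|\widehat\Sigma_j^{-1/2}t-\Sigma_j^{-1/2}t\|\big/\|\Sigma_j^{-1/2}t\|\to0.
\]
So $u(\widehat\Sigma_j^{-1/2}t)$ and $\exp\{-s\|\widehat\Sigma_j^{-1/2}t\|^2\}$ converge uniformly in $t$. By the strong law of large numbers, each empirical depth converges almost surely at each fixed $x$. By Fubini's theorem and bounded convergence, $\limsup_nL_n(\theta^*)\le L_*+\epsilon$ almost surely. Since $\theta^*$ is admissible for large $n$ and $\epsilon$ is arbitrary, $L_n(\hat\theta)\to L_*$ almost surely. The bound (\ref{plug}) completes the proof. \done

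\head{Proof of Theorem \ref{mani}} The common standardization preserves (C) and the posterior probabilities. After it is applied, let $f_j$ be the density of $F_j$ with respect to ${\cal H}^k$ on $M$. Then $p(j|x)=\pi_jf_j(x)/\sum_i\pi_if_i(x)$ for $\mu$-almost every $x$.

Fix $j$. By Lemma 1, there is a Borel set $E\subset M$ with $\mu(E)=1$, consisting of regular points of $F_j$ at which $f^\circ=f_j$. For $x\in E$, the set $T=\{x\}\times\{y\in E:f_j(y)\ne f_j(x)\}$ has dimension at most $k<m$. Lemma 2, followed by Lemma 4 with $\lambda=\mu$, shows that for almost every $\hv$, the density $f_j$ is $\mu$-almost everywhere a Borel function of $\zv_{j,\hv}$. This gives (\ref{model}). The proofs of Theorems \ref{gam} and \ref{cons} use the densities only through Bayes' formula and Lemma 1, so they apply without change. \done

\end{document}
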